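\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FEQ}{F_{\mathrm{EQ}}}

\begin{document}

\title{Random Best-Response Control of Contractive Time-Varying
Friedkin--Johnsen Networks: Dissipativity, Mean-Square Stability, and the
Exact Revision Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many uncoordinated best responses are needed to
keep competitive one-step-ahead control of a Friedkin--Johnsen network
stable. There are $p\geq2$ players with quadratic costs, and between two
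network updates $N$ independently and uniformly drawn players revise their
actions. The loop is mean-square stable for every influence matrix, all
positive penalties, and every time-varying network with
$\sup_k\|A(k)\|_2<1$ if and only if $N\geq4(p-1)$. The threshold does not
involve the conditioning of the game, although reaching the one-step Nash
equilibrium can take arbitrarily many revisions. Sufficiency follows from a
dissipation inequality for randomized Gauss--Seidel iteration. Necessity
holds already for nonnegative influence on periodically varying undirected
networks. On a fixed network with $\|A\|_2\leq1$, the same budget is stable
exactly when exact Nash feedback is. On a fixed network of numerical radius
$\omega<1$, a budget $N\geq11(p-1)/(1-\omega)$ suffices. With convex action
constraints and a fixed network of norm $a<1$, a budget $N>4pa/(1-a)$ gives
convergence. By contrast, no number of fixed-order sweeps guarantees
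stability for all $p$.
\end{abstract}

\section{Introduction}

In the Friedkin--Johnsen (FJ) model \cite{FJ}, agents average the opinions
of their neighbors while remaining attached to innate opinions. Gentil and
Bhaya \cite{GB1} let several external players steer such a network, each
minimizing a one-step tracking cost. They show that the one-step game has an
exact potential and that sequential best responses converge to its Nash
equilibrium when the state is frozen. They also identify a coupling caveat.
If the network moves before the players have converged, frozen-state
convergence does not decide stability, and an augmented spectral radius must
be computed for each instance. Their sequel \cite{GB2} treats time-varying
networks, and its competitive results concern the frozen game.

The standard remedy is a separation of time scales, as in the small-gain
analysis of online equilibrium seeking \cite{Belgioioso}, where the
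certificate depends on the convergence rate of the inner algorithm. Here
that rate can be arbitrarily poor. Best responses by randomly drawn players,
a classical model of uncoordinated play \cite{Blume,Heinrich}, amount to
randomized Gauss--Seidel iteration. Its rate is governed by the smallest
eigenvalue of the normalized Hessian \cite{LL,Nesterov}, which tends to zero
as influence directions align and penalties shrink. Recent last-iterate and
random-permutation bounds \cite{DD,RPCD} concern a fixed objective. Inside a
feedback loop, sampling noise can accumulate. For example, Sun, Luo, and Ye
\cite{SLY} observe numerically that a multiplier method can diverge when
each outer step uses one epoch of independently drawn block updates.

Three questions follow. Is there a number of revisions per network step that
guarantees stability however the players overlap? If so, what is the least
such number? On which networks does it reproduce the stability of exact Nash
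feedback?

\subsection{Contributions of the Present Work}

The statements below are for $p\geq2$ uniformly sampled players and $N$
revisions per step.
\begin{enumerate}
\item \textbf{Dissipativity without time-scale separation.}
For $N\geq4(p-1)$, random best responses satisfy the energy balance of exact
Nash feedback, up to a storage function and a relative defect of order $p/N$
(Theorem~\ref{thm:diss}). The defect is independent of influence and
penalties.

\item \textbf{The exact revision threshold.}
Mean-square stability holds for all games on all time-varying networks with
$\sup_k\|A(k)\|_2<1$ if and only if $N\geq4(p-1)$
(Theorem~\ref{thm:main}). This is the main result.

\item \textbf{Equivalence with exact Nash feedback.}
On fixed networks with $\|A\|_2\leq1$, including marginal ones, the two
protocols are stable on the same instances once $N\geq4(p-1)$. Every fixed
network of numerical radius below one admits a budget linear in $p$ and
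independent of the game. Above one, exact feedback itself can be unstable
(Theorem~\ref{thm:fixed} and Corollary~\ref{cor:fixed}).

\item \textbf{Constrained actions and fixed-order sweeps.}
On fixed networks with $\|A\|_2<1$, a game-independent budget also exists
under convex action constraints (Theorem~\ref{thm:convex}). No number of
sequential sweeps works for all $p$ (Proposition~\ref{prop:cyclic}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation and Conventions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the
spectral radius, $e_i$ for the standard basis vectors, and
$t_+=\max\{t,0\}$. The order $\preceq$ is the semidefinite order, and $\geq$
between matrices is entrywise. For $A\geq0$, put
\[
\omega(A):=\tfrac12\lambda_{\max}(A+A^\top).
\]
This is the numerical radius of $A$: taking entrywise moduli gives
$|x^*Ax|\leq\omega(A)\|x\|^2$ for complex $x$. Since
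$0\leq A\leq A+A^\top$, we also have $\|A\|\leq2\omega(A)$.

\subsection{Controlled Friedkin--Johnsen Model and One-Step Game}

We use the model of \cite{GB1} and allow the network to vary in time. There
are $n$ agents and $p\geq2$ players, and
\begin{equation}
x(k+1)=z(k)+Bu(k),\quad z(k):=A(k)x(k)+d(k).
\label{eq:model}
\end{equation}
Here $A(k)=(I-\Theta(k))W(k)$, with $W(k)$ row-stochastic and $\Theta(k)$
diagonal with entries in $[0,1]$. The vector $d(k)$ is $\Theta(k)$ times the
innate opinions, which are fixed parameters. The network is
\emph{contractive} if $\sup_k\|A(k)\|<1$. This holds, for example, when each
$W(k)$ is doubly stochastic and $\Theta(k)\succeq\theta I$ for some
$\theta>0$.

Player $m$ has influence direction $b_m$, the $m$th column of $B$, and cost
\[
J_m=\|z(k)+Bu-g_m\|^2+\gamma_mu_m^2,\qquad\gamma_m>0.
\]
Let $\Gamma=\operatorname{diag}(\gamma_m)$, $S=B^\top B+\Gamma\succ0$, and
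$v_m=b_m^\top g_m$. A \emph{revision} by player $m$ is its best response,
\begin{equation}
u\leftarrow u-S_{mm}^{-1}e_me_m^\top\bigl(Su+B^\top z(k)-v\bigr).
\label{eq:br}
\end{equation}
Exact Nash feedback (EQ) applies $u(k)=S^{-1}(v-B^\top z(k))$. On a fixed
network its transition matrix is \cite{GB1}
\begin{equation}
\FEQ=(I-BS^{-1}B^\top)A=(I+B\Gamma^{-1}B^\top)^{-1}A.
\label{eq:feq}
\end{equation}
The factor multiplying $A$ has norm at most one, so EQ is stable on every
contractive network.

\subsection{The Random Best-Response Protocol}

\begin{definition}[Random best response]
Fix an integer $N\geq1$ and positive probabilities
$\alpha_1,\ldots,\alpha_p$. Under random best response (RBR), $u(k)$ is
obtained from $u(k-1)$ by $N$ successive revisions \eqref{eq:br}. All
revising players are drawn independently with law $\alpha$. We set
\[
r:=\frac1{\min_m\alpha_m}-1\geq1,
\]
so that $r=p-1$ under uniform sampling.
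\end{definition}

The closed-loop state is $\xi(k)=(x(k),u(k-1))$. The difference of two
trajectories with the same draws obeys the \emph{homogeneous loop}, in which
$d=0$ and $v=0$.

\begin{definition}[Mean-square stability]
RBR is mean-square stable if there are $C<\infty$ and $\lambda\in(0,1)$ such
that $\E\|\xi(k)\|^2\leq C\lambda^k\|\xi(0)\|^2$ along every trajectory of
the homogeneous loop.
\end{definition}

A closed-loop Nash fixed point is a constant RBR trajectory for every
sequence of draws. When one exists, mean-square stability therefore gives
convergence to it, both in mean square and almost surely.

\section{Random Best Response as a Dissipative System}

Consider one step of the homogeneous loop with free response $z$, inherited
action $u$, and new action $u^+$. Define
\[
w=S^{1/2}u,\quad w^+=S^{1/2}u^+,\quad \zeta=S^{-1/2}B^\top z,
\]
and
\[
P_m=\frac{S^{1/2}e_me_m^\top S^{1/2}}{S_{mm}},\qquad
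\bar P=\sum_m\alpha_mP_m.
\]
The first lemma records the usual projection form of randomized
Gauss--Seidel iteration \cite{GR}.

\begin{lemma}[Projection form]
\label{lem:proj}
Each $P_m$ is an orthogonal projector, $0\prec\bar P\preceq I$, and
\begin{equation}
P_m\bar P^{-1}P_m=\alpha_m^{-1}P_m\preceq(r+1)P_m.
\label{eq:leverage}
\end{equation}
If the draws are $m_1,\ldots,m_N$ and
$T=(I-P_{m_N})\cdots(I-P_{m_1})$, then
\begin{gather}
w^++\zeta=T(w+\zeta),\label{eq:step}\\
\|z+Bu^+\|^2+u^{+\top}\Gamma u^+-\|z\|^2
=\|w^++\zeta\|^2-\|\zeta\|^2.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
The vector $S^{1/2}e_m$ has squared norm $S_{mm}$, and
$\bar P=S^{1/2}\operatorname{diag}(\alpha_m/S_{mm})S^{1/2}$. This gives the
first assertions and \eqref{eq:leverage}. Multiplied by $S^{1/2}$, the
revision \eqref{eq:br} reads $w\leftarrow w-P_m(w+\zeta)$, which gives
\eqref{eq:step}. Both sides of \eqref{eq:energy} equal
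$2z^\top Bu^++u^{+\top}Su^+$.
\end{proof}

For $N\geq4r$, define
\begin{equation}
\begin{gathered}
\eta:=\frac{7r}{N+3r}\in(0,1],\qquad R:=\E T=(I-\bar P)^N,\\
X:=(I-R)^{-1}-\frac\eta2I.
\end{gathered}
\label{eq:eta}
\end{equation}
Since $0\preceq R\prec I$, we have $X\succeq(1-\eta/2)I$. The matrix $X$ is
arbitrarily large along directions that the players correct slowly. The key
estimate states that sampling noise nevertheless remains bounded in this
norm.

\begin{lemma}[Variance of a product of random projections]
\label{lem:var}
If $N\geq4r$, then
\begin{multline}
\E\bigl[(T-R)^\top(X+I)(T-R)\bigr]\\
\preceq R(I-R)+\frac\eta4(I-R)^2.
\label{eq:var}
\end{multline}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{theorem}[Dissipation inequality]
\label{thm:diss}
Let $N\geq4r$ and $V(u):=u^\top S^{1/2}XS^{1/2}u$. For all $z$ and $u$,
\begin{multline}
\E\bigl[V(u^+)+\|z+Bu^+\|^2+u^{+\top}\Gamma u^+\bigr]\\
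\leq V(u)+\|z\|^2-(1-\eta)\,u^\top Su.
\label{eq:diss}
\end{multline}
\end{theorem}

\begin{proof}
Put $y=w+\zeta$ and $\Delta=I-R$. By \eqref{eq:step},
\[
w^+=w-\Delta y+(T-R)y,\quad w^++\zeta=Ry+(T-R)y,
\]
and $(T-R)y$ has mean zero. By \eqref{eq:energy} and Lemma~\ref{lem:var},
the left side of \eqref{eq:diss} minus the right side is at most
\begin{multline*}
-2w^\top X\Delta y+y^\top\Delta X\Delta y+\|Ry\|^2-\|y-w\|^2\\
+(1-\eta)\|w\|^2+y^\top R\Delta y+\tfrac\eta4\|\Delta y\|^2.
\end{multline*}
Substitute $X\Delta=I-\frac\eta2\Delta$ and use $\Delta+R^2+R\Delta=I$. The
expression becomes $-\eta\|w-\frac12\Delta y\|^2\leq0$.
\end{proof}

\begin{remark}[Comparison with exact feedback]
By \eqref{eq:energy}, the Nash action $u=-S^{-1}B^\top z$ satisfies
\[
\|z+Bu\|^2+u^\top\Gamma u=\|z\|^2-u^\top Su.
\]
Summed over time, \eqref{eq:diss} is the same balance with a storage
function in the sense of \cite{Willems} and with a fraction $\eta$ of the
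last term removed. At no step does $u^+$ have to be close to the Nash
action.
\end{remark}

\section{Dynamics and Closed-Loop Stability}

\subsection{The Exact Revision Threshold}

\begin{theorem}[Exact revision threshold]
\label{thm:main}
Let $p\geq2$.
\begin{enumerate}
\item If $N\geq4r$, then RBR is mean-square stable for every $B$, every
diagonal $\Gamma\succ0$, and every contractive time-varying network.

\item Suppose that sampling is uniform and $1\leq N<4(p-1)$. Then there are
$n$, $B\geq0$, $\Gamma=\gamma I\succ0$, $\theta\in(0,1)$, and a periodic
sequence of symmetric, entrywise positive, stochastic matrices $W(k)$ with
the following property. For $A(k)=(1-\theta)W(k)$, the homogeneous loop has
a trajectory along which $\E\|\xi(k)\|^2$ is unbounded.
\end{enumerate}
Hence uniform RBR is mean-square stable for all games on all contractive
time-varying networks if and only if
\[
N\geq4(p-1).
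\]
\end{theorem}

\begin{proof}
For the first claim, let $a=\sup_k\|A(k)\|<1$ and
\[
\Lambda(x,u):=\|x\|^2+u^\top\Gamma u+V(u).
\]
Conditionally on $\xi(k)=(x,u)$, Theorem~\ref{thm:diss} with $z=A(k)x$ gives
\[
\E\Lambda(\xi(k+1))\leq\Lambda(x,u)-(1-a^2)\|x\|^2-u^\top\Gamma u.
\]
Both $\Lambda$ and the decrement are positive-definite quadratic forms that
do not depend on $k$. Thus $\E\Lambda(\xi(k))$ decays geometrically. The
second claim is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Origin of the threshold]
Suppose that all players act mainly on one agent, whose free response
alternates between $s$ and $-s$. At each step, the first player drawn
absorbs the whole change $2s$. This adds variance $4s^2(1-1/p)$ to actions
that nearly cancel one another. Those actions later return to the opinions,
with their energy multiplied by $p/N$. The gain around the loop is
$4(p-1)/N$. Theorem~\ref{thm:main} shows that no other mechanism requires
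more revisions.
\end{remark}

\subsection{Fixed Networks and Equivalence with Exact Feedback}

On a fixed network, the last term of \eqref{eq:diss} allows us to go beyond
contractivity.

\begin{theorem}[Protocol equivalence]
\label{thm:fixed}
Let $A(k)\equiv A\geq0$ and $N\geq4r$, and suppose that
\begin{equation}
H:=2I-A-A^\top-\eta(I-A)^\top(I-A)\succeq0.
\label{eq:H}
\end{equation}
Then RBR is mean-square stable if and only if $\rho(\FEQ)<1$.
\end{theorem}

\begin{proof}
Sum \eqref{eq:diss} over $k=0,\ldots,K-1$ along the homogeneous loop. Use
$u^\top Su\geq\|Bu\|^2$ throughout and $V(u)\geq(1-\eta)\|Bu\|^2$ at the
final time. This gives
\begin{multline*}
\sum_{k<K}\E\bigl[\|x(k+1)\|^2-\|Ax(k)\|^2+(1-\eta)\|Bu(k)\|^2\\
+u(k)^\top\Gamma u(k)\bigr]\leq V(u(-1)).
\end{multline*}
Since $Bu(k)=x(k+1)-Ax(k)$, the first three terms equal
\[
(2-\eta)\|x(k{+}1)\|^2-2(1-\eta)x(k{+}1)^\top\!Ax(k)-\eta\|Ax(k)\|^2.
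\]
Define $\hat x_i=(\sum_{k=0}^K\E x_i(k)^2)^{1/2}$. Because $A\geq0$, the
Cauchy--Schwarz inequality, applied entry by entry, gives
\begin{align*}
\textstyle\sum_{k<K}\E\,x(k+1)^\top Ax(k)&\leq\hat x^\top A\hat x,\\
\textstyle\sum_{k<K}\E\|Ax(k)\|^2&\leq\|A\hat x\|^2.
\end{align*}
As $H=(2-\eta)I-(1-\eta)(A+A^\top)-\eta A^\top A$, we obtain
\[
\hat x^\top H\hat x+\sum_{k<K}\E\,u(k)^\top\Gamma u(k)
\leq V(u(-1))+2\|x(0)\|^2.
\]
Consequently $\sum_k\E\|u(k)\|^2<\infty$.

Assume that $\rho(\FEQ)<1$. Conditional expectation in \eqref{eq:step} gives
\[
(I-R)\zeta(k)=RS^{1/2}u(k-1)-S^{1/2}\E[u(k)\mid\xi(k)].
\]
Since $I-R$ is invertible, $\sum_k\E\|\zeta(k)\|^2<\infty$. By
\eqref{eq:feq},
\[
x(k+1)=\FEQ x(k)+BS^{-1/2}\zeta(k)+Bu(k).
\]
This is a Schur-stable system with square-summable input, so
$\E\|\xi(k)\|^2\to0$ for every $\xi(0)$. The matrices
$\E\xi(k)\xi(k)^\top$ are the iterates of one linear map on symmetric
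matrices, and the initial values $\xi(0)\xi(0)^\top$ span that space. The
map therefore has spectral radius below one, which is mean-square stability.

Conversely, let $\FEQ x=\lambda x$ with $\|x\|=1$. By \eqref{eq:feq},
$Ax=\lambda(I+B\Gamma^{-1}B^\top)x$, and hence
\begin{equation}
|\lambda|\bigl(1+\|\Gamma^{-1/2}B^\top x\|^2\bigr)\leq\omega(A).
\label{eq:eig}
\end{equation}
Condition \eqref{eq:H} implies $\omega(A)\leq1$. If $|\lambda|\geq1$, it
follows that $|\lambda|=1$, $B^\top x=0$, and $Ax=\lambda x$. The real and
imaginary parts of $\xi(k)=(\lambda^kx,0)$ then solve the homogeneous loop
for all draws, and they do not both decay.
\end{proof}

\begin{corollary}[Game-independent budgets on fixed networks]
\label{cor:fixed}
Let $A$ be a fixed FJ matrix and $\omega=\omega(A)$.
\begin{enumerate}
\item If $\|A\|\leq1$ and $N\geq4r$, then RBR is mean-square stable exactly
when $\rho(\FEQ)<1$. This covers every doubly stochastic $W$ with any
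$\Theta$, including $\Theta=0$.
\item If $\omega<1$ and $N\geq11r/(1-\omega)$, then RBR is mean-square
stable for all $B$ and $\Gamma$.
\item If $\omega>1$, then $\rho(\FEQ)>1$ for some real, possibly signed, $B$
and some $\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
The identity
\[
H=(1-\eta)(2I-A-A^\top)+\eta(I-A^\top A)
\]
proves the first claim. For $\omega<1$, it combines with
$\|A\|\leq2\omega$ to give
\[
\lambda_{\min}(H)\geq2(1-\omega)-\eta(1-2\omega+4\omega^2)
\geq2(1-\omega)-3\eta.
\]
This is positive because $\eta\leq7r/N\leq7(1-\omega)/11$. Moreover
$\rho(\FEQ)\leq\omega<1$ by \eqref{eq:eig}, which proves the second claim.

For the third, take a real unit vector $x$ with $x^\top Ax=\omega$ and a
number $\lambda\in(1,\omega)$. Set $b_1=Ax-\lambda x$ and
$\gamma_1=\lambda(\omega-\lambda)$, and let the other columns of $B$ vanish.
Then $Ax=\lambda(I+B\Gamma^{-1}B^\top)x$, so $\lambda$ is an eigenvalue of
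$\FEQ$.
\end{proof}

\subsection{Constrained Player Actions}

Now add to $J_m$ a proper, closed, convex term $\psi_m(u_m)$, and let each
revision minimize the modified cost. This includes amplitude limits,
one-sided actions, and $\ell_1$ charges. The loop is nonlinear, and we
replace Lemma~\ref{lem:var} by the standard coordinate-descent estimate of
\cite{Nesterov,LX}. The resulting budget depends on the network but not on
the game.

\begin{theorem}[Convex action constraints]
\label{thm:convex}
Let $A$ and $d$ be fixed with $\|A\|\leq a<1$, let sampling be uniform, and
suppose that
\[
N>\frac{4pa}{1-a}.
\]
For all $B$, $\Gamma$, goals, and $\psi_m$, there is a unique closed-loop
Nash fixed point $\xi^*=(x^*,u^*)$. From every initial state with
$\psi_m(u_m(-1))<\infty$ for all $m$, RBR satisfies
$\sum_k\E\|\xi(k)-\xi^*\|^2<\infty$.
\end{theorem}

\begin{proof}
The Nash action is the unique minimizer of
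\[
\|z+Bu\|^2-2v^\top u+u^\top\Gamma u+\textstyle\sum_m\psi_m(u_m).
\]
For two free responses, monotonicity of subdifferentials shows that the
differences satisfy $(B\,\delta u)^\top(\delta z+B\,\delta u)\leq0$. Hence
$\|\delta z+B\,\delta u\|\leq\|\delta z\|$. The EQ state map is therefore a
contraction and has a unique fixed point.

Measure $x$, $z$, and $u$ from that point, so that $z(k)=Ax(k)$. Up to a
term independent of $u$, the potential is
\[
\Phi_z(u)=\|z+Bu\|^2+h(u),\qquad h(u)=\textstyle\sum_mh_m(u_m),
\]
where $h_m$ is convex and $h_m(0)=0$. Optimality of $u^*$ gives
$h_m(t)\geq\gamma_mt^2$. Along coordinate $m$, the function
$\Phi_z(u)-\|b_m\|^2u_m^2$ is convex. If $u'$ results from a revision by
player $m$, it follows that
\begin{multline*}
\Phi_z(u')+\|b_m\|^2u_m'^2\leq\Phi_z(u-u_me_m)\\
=\Phi_z(u)+\|b_m\|^2u_m^2-2u_mb_m^\top(z+Bu)-h_m(u_m).
\end{multline*}
Let $V_0(u)=\sum_m\|b_m\|^2u_m^2$. Average over $m$ and use
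$2(Bu)^\top(z+Bu)\geq\|z+Bu\|^2-\|z\|^2$ to obtain
\[
\E(\Phi_z+V_0)(u')\leq(\Phi_z+V_0)(u)-\tfrac1p\bigl(\Phi_z(u)-\|z\|^2\bigr).
\]
Revisions never increase $\Phi_z$. With $q=N/p$, summing over the $N$
revisions of step $k$ therefore gives
\begin{multline*}
\E\bigl[V_0(u(k))+(1+q)\bigl(\|x(k+1)\|^2+h(u(k))\bigr)\bigr]\\
\leq\E\bigl[V_0(u(k-1))+\Phi_{z(k)}(u(k-1))+qa^2\|x(k)\|^2\bigr].
\end{multline*}
For $k\geq1$, the vector $z(k)+Bu(k-1)$ equals $(I+A)x(k)-Ax(k-1)$. Its
squared norm is at most
\[
(1+2a)\bigl[(1+a)\|x(k)\|^2+a\|x(k-1)\|^2\bigr].
\]
Summing over $k$ bounds the partial sums of
$\E[c\|x(k)\|^2+q\,h(u(k))]$ by a constant, where
\[
c=1+q-(1+2a)^2-qa^2=(1+a)\bigl(q(1-a)-4a\bigr)>0.
\]
Since $h(u)\geq u^\top\Gamma u$, the result follows.
\end{proof}

\section{Examples}

Both examples use fixed networks and unconstrained actions. Each is first
computed at $\Gamma=0$, where \eqref{eq:br} is still defined because no
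$b_m$ vanishes. A spectral radius above one persists for small
$\Gamma\succ0$ by continuity.

\subsection{A Fixed Network That Needs at Least $p$ Revisions}
\label{sec:fixedlower}

Take $A=B=I_p$, uniform sampling, and $N\leq p-1$. A given player misses a
whole step with probability $\delta=(1-1/p)^N>1/e>1/3$. Its pair $(x_m,u_m)$
then moves to $(x_m+u_m,u_m)$, and otherwise it moves to $(0,-x_m)$. The
moments $(\E x_m^2,\E x_mu_m,\E u_m^2)$ evolve by the matrix
\[
\begin{bmatrix}\delta&2\delta&\delta\\0&\delta&\delta\\
1-\delta&0&\delta\end{bmatrix}.
\]
This nonnegative irreducible matrix maps $(2,1,2)$ to
$(6\delta,3\delta,2)$, so its spectral radius exceeds one. Instability
persists for $A=(1-\theta)I$ with small $\theta>0$. Thus the least budget
that works for all \emph{fixed} contractive networks lies between $p$ and
$4(p-1)$.

\subsection{Repeated Sequential Sweeps}

\begin{proposition}[No universal number of sweeps]
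\label{prop:cyclic}
Fix an integer $\ell\geq1$ and $A=aI_3$ with $0<a<1$. For all sufficiently
large $p$, there are $B\geq0$ and $\Gamma\succ0$ for which $\ell$ sweeps in
the order $1,\ldots,p$ per network step give an unstable loop.
\end{proposition}

\begin{proof}
Let $\nu=\one/\sqrt3$ and $\Omega y=\nu\times y$. Put
$O=\exp(6\pi\Omega/p)$, so that $O^p=I$. Choose a unit vector $b$ with
$b^\top\nu=c:=1-1/(6\ell)$ and set $b_m=O^{-m}b$. These vectors are positive
because $c>\sqrt{2/3}$, and they span $\R^3$ for large $p$.

At $\Gamma=0$, a revision multiplies the prediction $z+Bu$ by
$I-b_mb_m^\top$. With $\Pi=I-bb^\top$, one sweep multiplies it by
\[
T_p=(\Pi O)^p=(\Pi O\Pi)^{p-1}\Pi O
\longrightarrow\exp(6\pi\Pi\Omega\Pi)\,\Pi
\]
as $p\to\infty$. For $y\perp b$ we have $\Pi\Omega y=c\,b\times y$, so the
limit rotates $b^\perp$ through the angle $6\pi c$. Since
$6\pi c\ell=6\pi\ell-\pi$, we get $T_p^\ell\to-\Pi$.

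The homogeneous loop satisfies
\[
x(k+1)=T_p^\ell\bigl((1+a)x(k)-ax(k-1)\bigr).
\]
Every solution of this recursion is realized by choosing $u(-1)$ with
$Bu(-1)=x(0)-ax(-1)$. Each eigenvalue $\tau$ of $T_p^\ell$ thus produces
modes $\lambda$ with $\lambda^2-\tau(1+a)\lambda+\tau a=0$. For $\tau=-1$,
this polynomial equals $-2a$ at $\lambda=-1$, so it has a root below $-1$.
By continuity, a root lies outside the unit disk for all large $p$.
\end{proof}

\begin{remark}[Coordinated orders]
Fixed-order sweeps fail here because their product of projections rotates.
Random sampling has a symmetric mean $R$ and pays for it in variance.
Players who can agree on the classical symmetric Gauss--Seidel order
$1,\ldots,p,\ldots,1$ avoid both effects. Then $T=R$ is symmetric with
$0\preceq R\prec I$, so \eqref{eq:var} and \eqref{eq:diss} hold with
$\eta=0$. Theorem~\ref{thm:main} quantifies the budget needed when no order
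is agreed.
\end{remark}

\section{Conclusion}

Competing players need not approach the one-step Nash equilibrium in order
to inherit its closed-loop stability. With quadratic costs and uniform
sampling, $4(p-1)$ best responses per step are necessary and sufficient for
mean-square stability over all games and all contractive time-varying
networks. Budgets independent of the game also exist on fixed networks of
numerical radius below one and, under convex action constraints, on fixed
contractive networks.

The necessity proof uses time variation. For fixed contractive networks, the
threshold is determined here only to within a factor of four. Also open are
the best dependence on $\omega$ in Corollary~\ref{cor:fixed}, the best
dependence on $a$ in Theorem~\ref{thm:convex}, and the threshold for
sampling without replacement.

\appendices

\section{Proof of the Variance Bound}
\label{app:var}

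\begin{proof}[Proof of Lemma~\ref{lem:var}]
Note that $N\geq4r\geq4$. Let $Z=\bar P^{-1}$, the weight familiar from the
analysis of randomized coordinate descent \cite{Nesterov}. Let $Q$ be the
spectral projector of $\bar P$ for its eigenvalues above $3/N$. For integers
$s\geq0$, define
\begin{gather*}
Y_s=Z+\beta_sI+c_sQ,\\
\beta_s=r+(N-2s)_+,\qquad c_s=(N/4-2s)_+.
\end{gather*}
Put $\kappa=\eta/(4r)=7/(4(N+3r))$. Direct computation, using $N\geq4r$,
gives
\begin{equation}
\kappa\geq\frac1N,\quad \kappa(N+r)=\frac74-\frac\eta2,\quad
\frac{\kappa N}2\leq1-\frac\eta2.
\label{eq:kappa}
\end{equation}

\emph{Step 1: $X+I\preceq\kappa Y_0$.}
The bound $\coth y-1/y\leq\min\{1,y/3\}$ for $y>0$ shows that, for
$t\in(0,1]$,
\[
\frac1{1-(1-t)^N}\leq\frac1{1-e^{-Nt}}
\leq\frac1{Nt}+\min\Bigl\{1,\frac12+\frac{Nt}{12}\Bigr\}.
\]
Hence $(I-R)^{-1}\preceq\frac1NZ+\frac34I+\frac14Q$. Adding $(1-\eta/2)I$
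and using the first two relations in \eqref{eq:kappa} proves the claim.

\emph{Step 2: propagation.}
Let $P$ equal $P_m$ with probability $\alpha_m$, and define the
order-preserving map $\mathcal L(Y)=\E[(I-P)Y(I-P)]$. We claim that
$\mathcal L(Y_s)\preceq Y_{s+1}$. By \eqref{eq:leverage} and
$PQP\preceq P$,
\begin{gather*}
\mathcal L(Z)\preceq Z-2I+(r+1)\bar P,\qquad\mathcal L(I)=I-\bar P,\\
\mathcal L(Q)\preceq Q-2Q\bar P+\bar P.
\end{gather*}
Therefore
\begin{multline}
\mathcal L(Y_s)\preceq Z+(\beta_s-2)I+c_sQ\\
-(\beta_s-r-1-c_s)\bar P-2c_sQ\bar P.
\label{eq:prop}
\end{multline}
If $c_s=0$, then $0\preceq\bar P\preceq I$ bounds the right side by
$Z+\max\{\beta_s-2,r-1\}I\preceq Y_{s+1}$.

If $c_s>0$, then $\beta_{s+1}=\beta_s-2$ and
$\beta_s-r-1-c_s=3N/4-1>0$. Since
$\bar P\succeq Q\bar P\succeq\frac3NQ$, the last two terms of
\eqref{eq:prop} are at most $-\mu Q$, where
\[
\mu=\frac94+\frac{3(2c_s-1)}N.
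\]
We have $\mu\geq3/2$ always, and $\mu\geq9/4$ when $c_s\geq1/2$. Thus
$\mu\geq\min\{2,c_s\}=c_s-c_{s+1}$, which proves the claim.

Combining Steps 1 and 2 with $Q\preceq I$ and $c_s\leq\frac14(N-2s)_+$
yields
\begin{equation}
\mathcal L^s(X+I)\preceq
\kappa\Bigl[Z+\bigl(r+\tfrac54(N-2s)_+\bigr)I\Bigr].
\label{eq:iter}
\end{equation}

\emph{Step 3: decomposition of the variance.}
Write $M_i=I-P_{m_i}$ and $M=I-\bar P$. Telescoping gives
\[
T-R=\sum_{i=1}^NM_N\cdots M_{i+1}(M_i-M)M^{i-1}.
\]
In a product of terms $i<j$, the draw $m_i$ appears only in the centered
factor $M_i-M$. Cross terms therefore have mean zero, and the left side of
\eqref{eq:var} equals
\[
\mathcal N:=\sum_{i=1}^NM^{i-1}\,
\mathcal V\bigl(\mathcal L^{N-i}(X+I)\bigr)M^{i-1},
\]
where $\mathcal V(Y)=\E[(P-\bar P)Y(P-\bar P)]$. The map $\mathcal V$
preserves order and satisfies $\mathcal V(I)=\bar PM$. By
\eqref{eq:leverage}, $\mathcal V(Z)=\E[PZP]-\bar P\preceq r\bar P$. Put
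$D_j=\bar PM^{j-1}=M^{j-1}-M^j$. Then \eqref{eq:iter} gives
\begin{align}
\mathcal N&\preceq\kappa\sum_{i=1}^N
\Bigl[rD_{2i-1}+\bigl(r+\tfrac54(2i-N)_+\bigr)D_{2i}\Bigr]\nonumber\\
&=\frac\eta4(I-R^2)+\kappa\sum_{l=1}^Na_lD_{N+l},
\label{eq:noise}
\end{align}
where $a_l=5l/4$ if $l\equiv N\pmod2$ and $a_l=0$ otherwise.

\emph{Step 4: summation by parts.}
For $1\leq j\leq N$ we have $(j+1)^2/j\leq(N+1)^2/N\leq25N/16$. Hence
\[
\sum_{l=1}^ja_l\leq\frac5{16}(j+1)^2\leq\frac{125}{256}Nj\leq\frac N2j.
\]
The matrices $D_j$ are positive semidefinite and nonincreasing in $j$.
Summation by parts therefore gives
\[
\sum_{l=1}^Na_lD_{N+l}\preceq\frac N2\sum_{l=1}^ND_{N+l}=\frac N2R(I-R).
\]
By \eqref{eq:noise} and the last relation in \eqref{eq:kappa},
\[
\mathcal N\preceq\frac\eta4(I-R^2)+\Bigl(1-\frac\eta2\Bigr)R(I-R),
\]
and this equals the right side of \eqref{eq:var}.
\end{proof}

\section{Proof of Necessity}
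\label{app:lower}

The construction stores a signal in the players' actions and then releases
it. The use of time variation to turn an energy gain into instability is
familiar from robust control \cite{Shamma}. The nearly singular Gram matrix
below is of the type used in \cite{SY} to compare cyclic and randomized
coordinate descent.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Put $q=N/p$, and choose an even integer $L$ such that
\[
\varrho:=\frac{4(p-1)}N\cdot\frac{L-1}L>1.
\]
Label the agents $0,1,\ldots,pL$. For $m=1,\ldots,p$, define
\[
f_m=\frac1{\sqrt L}\sum_{j=(m-1)L+1}^{mL}(-1)^je_j,\qquad
f_0=\frac1{\sqrt L}\sum_{j=1}^{pL}e_j.
\]
The vectors $e_0,f_0,f_1,\ldots,f_p$ are mutually orthogonal,
$\|f_0\|^2=p$, and $U=[f_1\ \cdots\ f_p]$ has orthonormal columns. For
$\varepsilon\geq0$, let
\[
B=(e_0+\varepsilon f_0)\one^\top+\varepsilon U\geq0,
\]
so that $B^\top B=(1+p\varepsilon^2)\one\one^\top+\varepsilon^2I$. Until the
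last step, take $\Gamma=0$ and $\theta=0$. Revisions are well defined and
continuous in $\varepsilon\geq0$, because
$S_{mm}=\delta:=1+(p+1)\varepsilon^2\geq1$.

One period of the network has two phases. Phase I has $pL+1$ steps. In its
step $j\leq pL$, the matrix $W$ exchanges agents $0$ and $j$, and in its
last step $W=I$. For $\varepsilon>0$, Phase II consists of
$K=\lfloor\pi/(2\varepsilon\sqrt q)\rfloor$ steps with $W=I$.

\emph{Step 1: Phase I at $\varepsilon=0$.}
Start from $x=Uc$ and $u=0$, where $c\perp\one$. Since $B=e_0\one^\top$, the
first revision of each step enforces $\one^\top u=-z_0$, and the remaining
revisions change nothing. Hence $x_0=0$ after every step.

In step $j\leq pL$, agent $j$ is therefore reset to zero, and
$z_0=s_j:=(Uc)_j$. Put $s_0=s_{pL+1}=0$, and let $m_j$ be the first player
drawn in step $j$. That player changes its action by $-(s_j-s_{j-1})$. These
changes sum to zero, so Phase I ends with $x=0$ and
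\[
u=-\sum_{j=1}^{pL+1}(s_j-s_{j-1})\Bigl(e_{m_j}-\frac1p\one\Bigr)\perp\one.
\]
The summands are independent and centered. The support of $f_m$ contains
$L-1$ consecutive pairs, each with $(s_j-s_{j-1})^2=4c_m^2/L$. Thus
\begin{equation}
\E\|u\|^2\geq\Bigl(1-\frac1p\Bigr)\frac{4(L-1)}L\|c\|^2=q\varrho\|c\|^2.
\label{eq:charge}
\end{equation}

\emph{Step 2: the mean of Phase II.}
Let $\varepsilon>0$. When $W=I$, the mean effect of one revision is
$u\leftarrow u-B^\top(x+Bu)/(p\delta)$. The component of $x$ orthogonal to
$\operatorname{im}B$ is unchanged. For each singular value $\sigma$ of $B$,
consider the coordinates of $x$ and $u$ along the corresponding left and
right singular vectors. The mean of one network step acts on this pair by
\[
\begin{bmatrix}\tau&\tau\sigma\\-(1-\tau)/\sigma&\tau\end{bmatrix},
\qquad\tau=\Bigl(1-\frac{\sigma^2}{p\delta}\Bigr)^N.
\]

Let $\varepsilon\downarrow0$. For the right singular vector $\one/\sqrt p$,
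we have $\sigma^2\to p$ and $\tau\to0$, and the left singular vector tends
to $e_0$. The block tends to a nilpotent matrix, so its $K$th power tends to
zero.

Every unit vector $c\perp\one$ is a right singular vector, with
$\sigma=\varepsilon$ and left singular vector $Uc$. Here
$\tau=1-q\varepsilon^2+O(\varepsilon^4)$, and the block equals
\[
I+\varepsilon\Omega+O(\varepsilon^2),\qquad
\Omega=\begin{bmatrix}0&1\\-q&0\end{bmatrix}.
\]
Its $K$th power tends to $\exp(\pi\Omega/(2\sqrt q))=\Omega/\sqrt q$.
Consequently, the mean transition matrix $G_\varepsilon$ of Phase II
converges to a matrix $G_0$ satisfying
\begin{equation}
G_0(0,u)=(Uu/\sqrt q,\,0)\qquad\text{for all }u\perp\one.
\label{eq:release}
\end{equation}

\emph{Step 3: growth over one period.}
Let $\Psi_\varepsilon$ be the random transition matrix of Phase I. On
symmetric matrices, define
\[
\mathcal S_\varepsilon(\Sigma)=
G_\varepsilon\,\E[\Psi_\varepsilon\Sigma\Psi_\varepsilon^\top]\,
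G_\varepsilon^\top.
\]
Phase I has fixed length, so $\mathcal S_\varepsilon\to\mathcal S_0$.
Consider the positive semidefinite matrices whose range lies in the nonzero
subspace $\{(Uc,0):c\perp\one\}$. By Step 1 and \eqref{eq:release},
$\mathcal S_0$ maps this cone into itself. By \eqref{eq:charge}, it
multiplies the trace by at least $\varrho$. Hence
$\rho(\mathcal S_0)\geq\varrho>1$, and we may fix $\varepsilon>0$ with
$\rho(\mathcal S_\varepsilon)>1$.

Let $\mathcal T$ be the true second-moment map over one period. The two
phases are independent, and
$\E[G\Sigma G^\top]\succeq(\E G)\Sigma(\E G)^\top$ for every random matrix
$G$ and every $\Sigma\succeq0$. Thus
$\mathcal T(\Sigma)\succeq\mathcal S_\varepsilon(\Sigma)$ for
$\Sigma\succeq0$. Both maps preserve order, so
$\mathcal T^j(I)\succeq\mathcal S_\varepsilon^j(I)$ for all $j$. An
order-preserving linear map attains its induced spectral norm at $I$.
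Gelfand's formula now gives
$\rho(\mathcal T)\geq\rho(\mathcal S_\varepsilon)>1$.

\emph{Step 4: positive penalties and stubbornness.}
Keep $\varepsilon$ and $K$ fixed. Take $\Gamma=\gamma I$, replace each
$W(k)$ by $(1-\theta)W(k)+\theta\one\one^\top/n$, and set
$\Theta=\theta I$. The new weight matrices are symmetric, stochastic, and
entrywise positive. The map $\mathcal T$ is continuous in
$(\gamma,\theta)$, so $\rho(\mathcal T)>1$ for small $\gamma,\theta>0$.
Then $\operatorname{tr}\mathcal T^j(I)$ is unbounded. Hence
$\E\|\xi(k)\|^2$ is unbounded when $\xi(0)$ is a suitable standard basis
vector.
\end{proof}

\end{document}
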